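# UNIFORM WEAK SHARP MINIMA AND LIPSCHITZ SELECTIONS OF PARETO SOLUTIONS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a convex multiobjective optimization problem with $n$ objectives and closed solution sets in a Banach space. We prove that if it has uniform weak sharp minima with constant $\kappa$ on a set of optimal values, then a Lipschitz selection of the solution mapping on that set passes through each of the corresponding solutions. The Lipschitz constant is at most $\gamma_n/\kappa$, where $\gamma_n$ depends only on $n$. It does not depend on the dimension or the norm of the decision space, the constraints, the ordering cone or the set of values. The result follows from a selection theorem for convex multifunctions on $\mathbb R^n$ that satisfy a uniform error bound, which needs no compactness, reflexivity, polyhedrality or interiority assumption. We also show that convexity cannot be weakened to convex-likeness together with convex solution sets, and that $\gamma_n$ cannot be bounded independently of $n$.

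**Key words.** Multiobjective optimization, uniform weak sharp minima, Lipschitz selection, convex multifunction, error bound.

**AMS subject classifications.** 49K40, 54C65, 90C29, 90C31

## 1. Introduction and main results

A scalar optimization problem has weak sharp minima if the optimality gap of a feasible point bounds a fixed multiple of its distance to the solution set (cf. [4]). Like Hoffman's error bound [11], this property guarantees that there is a solution near every approximate solution. In multiobjective optimization there is one solution set for each optimal value. A further question therefore arises: can solutions be chosen for all these values at once, in a stable way?

Let $X$ be a Banach space, $\Omega\subset X$ a nonempty set and $C\subset\mathbb R^n$ a closed convex pointed cone. Write $y\le_C y'$ if $y'-y\in C$, and consider

$$
\text{(MOP)}\qquad C\text{-}\min f(x)=(f_1(x),\dots,f_n(x))\quad\text{subject to } x\in\Omega .
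$$

We call (MOP) *convex* if $\Omega$ is convex and $f(tx+(1-t)x')\le_C tf(x)+(1-t)f(x')$ for all $x,x'\in\Omega$ and $t\in[0,1]$. We equip $\mathbb R^n$ with the Euclidean norm $|\cdot|$ and put

$$
S(y):=\{x\in\Omega: f(x)\le_C y\},\qquad [y]_+^C:=d(y,-C).
$$

If $y$ belongs to the set $V$ of Pareto optimal values, then $S(y)$ consists of the Pareto solutions with value $y$. If $y$ belongs to the set $V_w$ of weak Pareto optimal values, then $S(y)$ consists of weak Pareto solutions.

Weak sharp minima for linear and piecewise linear multiobjective problems were studied in [5, 21]. Hu, Yang and Zheng [12] introduced a uniform version, which estimates the distance to each $S(y)$ with a single constant. We need their inequality only at feasible points.

**Definition 1.1.** Let $\emptyset\ne A\subset f(\Omega)+C$ and $\kappa>0$. Problem (MOP) has *uniform weak sharp minima on $A$ with constant $\kappa$* if

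$$
\kappa\, d(x,S(y))\le [f(x)-y]_+^C\qquad\forall x\in\Omega,\ \forall y\in A. \tag{1.1}
$$

Convex piecewise linear problems satisfy (1.1) with $A=V$ by [12, Theorem 4.3]. For piecewise linear problems with the natural order, [12, Theorem 3.5] characterizes the bounded version of the property on $V_w$ by a Lipschitz property of the *set-valued* mapping $S$.

One motivation given in [12] is the computation of representative Pareto solutions. For this purpose one wants a *selection* of $S$, that is, a single-valued mapping with $s(y)\in S(y)$, whose Lipschitz constant is controlled by $\kappa$.

The least-norm solution does not have this property. Take the Euclidean plane, $n=1$, $C=\mathbb R_+$, $\Omega=\{x:x_2\ge1\}$ and $f(x)=1+\varepsilon x_1-x_2$. Then (1.1) holds on $\mathbb R$ with $\kappa=1$. The least-norm points of $S(0)$ and $S(-\varepsilon^2)$ are $(0,1)$ and $(-\varepsilon,1)$, so this selection has Lipschitz constant at least $1/\varepsilon$.

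The classical selection theorems do not give such a bound either.

- The theorems of Bartle and Graves [3] and Michael [14] yield only continuity.
- Convex polyhedral multifunctions have piecewise affine selections [9, 18], but these results do not bound the slopes in terms of $\kappa$ and $n$.
- In Euclidean $\mathbb R^N$, the Steiner point yields Lipschitz selections and extensions [1, 2], with a loss of order $\sqrt N$. It has no Lipschitz analogue in infinite dimensions [16].
- The closest results we know are those of Shvartsman [17] and Fefferman and Shvartsman [8]. They allow an arbitrary Banach space, but they require values of bounded dimension, and their constants depend on that dimension.

Our main result shows that for convex problems the loss depends only on the number of objectives.

**THEOREM 1.2.** *For each $n$ there exists $\gamma_n\in(0,+\infty)$ with the following property. Let (MOP) be a convex problem with $n$ objectives on a Banach space $X$. Suppose that it has uniform weak sharp minima on $A$ with constant $\kappa$, and that $S(y)$ is closed for all $y\in A$. Then for every $\ell$-Lipschitz mapping $u:A\to X$ there is a selection $s$ of $S$ on $A$ such that, for all $y,y'\in A$,*

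$$
\|s(y)-s(y')\|\le\gamma_n\Big(\ell+\frac1\kappa\Big)|y-y'|\quad\text{and}\quad \|s(y)-u(y)\|\le 2\,d(u(y),S(y)). \tag{1.2}
$$

*In particular, for every $y_0\in A$ and $x_0\in S(y_0)$ there is a $(\gamma_n/\kappa)$-Lipschitz selection with $s(y_0)=x_0$.*

Thus any Lipschitz family of approximate solutions can be corrected to a Lipschitz family of exact solutions, and no point moves more than twice the necessary distance. No regularity of $A$ is required: it may be $V$, $V_w$ or any nonempty part of them. The difficulty is that, when $C\neq\{0\}$, optimal values lie on the boundary of the domain of $S$, where interpolation between surrounding values is not available.

In Section 2 we construct the partitions needed later. In Section 3 we prove a selection theorem for convex multifunctions. Its key step uses convexity to show that, on a nearly flat set of values, the selection problem reduces to another problem of the same kind multiplied by a small factor. In Section 4 we derive Theorem 1.2, a converse and an application to parametric convex programs. We also show there that neither convexity nor the dependence on $n$ can be removed.

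## 2. Partitions of a set of values

Throughout, $B$ is the closed unit ball of $\mathbb R^n$ and $B[a,r]:=a+rB$. The letter $c$ denotes constants depending only on $n$, which may change from line to line. For a subspace $W\subset\mathbb R^n$, the orthogonal projections onto $W$ and $W^\perp$ are denoted by $\pi$ and $\pi^\perp$.

The first two lemmas are forms of Whitney's construction [19] (see also [8, 13]). We include the short proofs.

**LEMMA 2.1.** *Let $D\subset\mathbb R^n$ and let $\rho:D\to[0,+\infty)$ be $1$-Lipschitz. There are functions $\varphi_\alpha:D\to[0,1]$ and integers $k_\alpha$ such that, with $r_\alpha:=2^{-k_\alpha}$ and $U_\alpha:=\{\varphi_\alpha>0\}\neq\emptyset$, the following hold.*

(i) *$\sum_\alpha\varphi_\alpha=1$ on $\{\rho>0\}$, and each point lies in at most $2^{n+1}$ of the sets $U_\alpha$.*

(ii) *$r_\alpha/2<\rho<2r_\alpha$ on $U_\alpha$, $\operatorname{diam}U_\alpha\le r_\alpha/2$, and $\varphi_\alpha$ is $(c/r_\alpha)$-Lipschitz.*

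(iii) *If $h_\alpha:U_\alpha\to X$ are $\ell$-Lipschitz and $\|h_\alpha\|\le\ell r_\alpha$, then $\sum_\alpha\varphi_\alpha h_\alpha$ is $c\ell$-Lipschitz on $D$. Here each term is zero outside $U_\alpha$.*

*Proof.* For $k\in\mathbb Z$, let $\chi_k$ be the continuous function that equals $1$ at $2^{-k}$, vanishes outside $(2^{-k-1},2^{-k+1})$ and is affine on the two remaining intervals. For $\alpha=(k,q)\in\mathbb Z\times\mathbb Z^n$ put $k_\alpha:=k$ and

$$
\varphi_\alpha(a):=\chi_k(\rho(a))\prod_{i=1}^n\max\{0,\,1-|2^{k+2}\sqrt n\,a_i-q_i|\}.
$$

Discard the functions that vanish identically. Then (i) and (ii) hold.

If $a,a'\in U_\alpha$, then

$$
\|\varphi_\alpha(a)h_\alpha(a)-\varphi_\alpha(a')h_\alpha(a')\|\le \ell|a-a'|+\ell r_\alpha|\varphi_\alpha(a)-\varphi_\alpha(a')|\le c\ell|a-a'|.
$$

The same estimate holds if only one of the two points is in $U_\alpha$, because $\varphi_\alpha$ vanishes at the other. For given $a,a'$ at most $2^{n+2}$ indices contribute, which proves (iii). $\square$

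**LEMMA 2.2.** *Let $Z\subset\mathbb R^n$ be nonempty and closed. There is a linear operator $E$ extending mappings $u:Z\to X$ to $\mathbb R^n$ such that each $Eu(a)$ is a convex combination of values $u(z)$ with $|z-a|\le3d(a,Z)$. If $u$ is $\ell$-Lipschitz, then $Eu$ is $c\ell$-Lipschitz.*

*Proof.* Apply Lemma 2.1 to $\rho=d(\cdot,Z)$ on $\mathbb R^n$. Let $z_\alpha$ be a point of $Z$ nearest to some point of $U_\alpha$. Then $|z_\alpha-a|\le3\rho(a)$ for $a\in U_\alpha$. Put $Eu:=u$ on $Z$ and $Eu:=\sum\varphi_\alpha u(z_\alpha)$ elsewhere.

Let $u$ be $\ell$-Lipschitz. Then $\|Eu(a)-u(z)\|\le4\ell|a-z|$ for all $a\in\mathbb R^n$ and $z\in Z$. Given $a$ and $a'$, let $z\in Z$ be nearest to $a$. If $|a-a'|\ge\rho(a)/2$, the last estimate gives $\|Eu(a)-Eu(a')\|\le20\ell|a-a'|$. Otherwise,

$$
Eu(a)-Eu(a')=\sum_\alpha(\varphi_\alpha(a)-\varphi_\alpha(a'))(u(z_\alpha)-u(z)).
$$

This sum has at most $2^{n+2}$ nonzero terms. Each of them has $r_\alpha\ge\rho(a)/4$ and $|z_\alpha-z|\le6\rho(a)$, so Lemma 2.1(ii) completes the proof. $\square$

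Let $W$ be a subspace and $0<\eta<1$. We call a set $Z$ *$(W,\eta)$-flat* if

$$
|\pi^\perp(z-z')|\le\eta|z-z'|\qquad\forall z,z'\in Z. \tag{2.1}
$$

Suppose that $W\ne\mathbb R^n$, and let $\Xi$ be a finite $\delta$-net of the unit sphere of $W^\perp$. A vector $v$ has *type* $\xi\in\Xi$ if

$$
|\pi^\perp v|>\eta|v|\quad\text{and}\quad\Big|\frac{\pi^\perp v}{|\pi^\perp v|}-\xi\Big|\le\delta .
$$

Every vector satisfying the first inequality has at least one type.

The next lemma adapts the colouring argument that Erdős and Füredi [6] use to find nearly straight angles in large finite sets. It is essential that the number of flat pieces does not depend on $\eta$.

**LEMMA 2.3.** *Every nonempty compact set $D\subset\mathbb R^n$ has a nonempty subset $Z$ with the following properties.*

(i) *$Z$ is the union of at most $2^{|\Xi|}$ compact $(W,\eta)$-flat sets.*

(ii) *For each $a\in D\setminus Z$ there are $b_-,b_+\in D$ such that $a-b_-$ and $b_+-a$ have a common type and $|b_\pm-a|\ge d(a,Z)/2$.*

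*Proof.* For $a\in D$, let $h(a)$ be the supremum of $\min\{|a-b_-|,|b_+-a|\}$ over all $b_\pm\in D$ such that $a-b_-$ and $b_+-a$ have a common type. Put $h(a):=0$ if there is no such pair.

Let $F\subset D$ be finite. Go through $F$ in order of nondecreasing $h$, and keep a point $a$ if its distance to every previously kept point exceeds $h(a)$. Each $a\in F$ is then within $h(a)$ of a kept point $z(a)$. Moreover, distinct kept points satisfy

$$
|z-z'|>\max\{h(z),h(z')\}. \tag{2.2}
$$

Define the colour of a kept point $z$ to be the set of all $\xi\in\Xi$ such that $z'-z$ has type $\xi$ for some kept point $z'$.

Suppose that two kept points $z,z'$ of the same colour violate the inequality in (2.1). Then $z'-z$ has some type $\xi$. This $\xi$ belongs to the colour of $z$, hence to that of $z'$. So $z''-z'$ has type $\xi$ for some kept point $z''$. It follows that $h(z')\ge\min\{|z'-z|,|z''-z'|\}$, which contradicts (2.2).

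We have thus assigned to each $a\in F$ a point $z(a)\in D$ and a colour, in such a way that $|a-z(a)|\le h(a)$ and the points assigned with any one colour form a flat set. These are closed conditions in the compact product space $(D\times2^\Xi)^D$. By the finite intersection property, such an assignment exists on all of $D$.

Let $Z$ be the union of the closures of the resulting flat sets. Then (i) holds and $d(a,Z)\le h(a)$ on $D$. If $a\notin Z$, then $h(a)>d(a,Z)/2>0$, which gives (ii). $\square$

## 3. Lipschitz selections of convex multifunctions

In this section $n$ and the Banach space $X$ are fixed. A *system* is a pair $(A,\Gamma)$ consisting of a nonempty compact set $A\subset\mathbb R^n$ with $\operatorname{diam}A\le1$ and a nonempty convex set $\Gamma\subset\mathbb R^n\times X$, such that the fibres $G(a):=\{x:(a,x)\in\Gamma\}$ satisfy

$$
\forall(y,x)\in\Gamma,\ \forall a\in A,\ \exists x'\in G(a):\quad\|x'-x\|\le|y-a|. \tag{3.1}
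$$

A *pointed system* is a quadruple $\Sigma=(A,\Gamma,a_0,x_0)$, where $(A,\Gamma)$ is a system, $a_0\in A$ and $x_0\in G(a_0)$.

We shall build a selection for one system from selections for other systems. To avoid circularity, we construct successive approximations for all systems simultaneously.

Let $(A,\Gamma)$ be a system and let $D\subset A$ be nonempty and compact. An *$\ell$-chain on $D$* is a finite sequence of $\ell$-Lipschitz mappings $s_0,\dots,s_m:D\to X$ such that, for all $a\in D$,

$$
d(s_k(a),G(a))\le\ell2^{-k}\quad(0\le k\le m),\qquad \|s_k(a)-s_{k-1}(a)\|\le\ell2^{-k}\quad(1\le k\le m).
$$

The chain passes *through* $(a_0,x_0)$ if $s_k(a_0)=x_0$ for all $k$.

Fix a number $\gamma\ge1$, to be chosen in Proposition 3.6. We use the following terms.

- A *history of length $m$* is a family that specifies, for every pointed system $\Sigma$, a $\gamma$-chain $\sigma_0^\Sigma,\dots,\sigma_m^\Sigma$ on the whole compact set of $\Sigma$ through its distinguished point.
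- A *rule on $D$* assigns a mapping $D\to X$ to every history. Applied to the initial segments of a history of length $m$, a rule *produces* mappings $s_0,\dots,s_m$. Thus $s_k$ depends only on the terms of the history with index at most $k$.
- The set $D$ is *$\ell$-good* if, for all $a_0\in D$ and $x_0\in G(a_0)$, some rule on $D$ produces from every history an $\ell$-chain through $(a_0,x_0)$.

Singletons are $0$-good. Nonempty compact subsets of $\ell$-good sets are $\ell$-good. Our aim is to show that $A$ is always $(N+\gamma/4)$-good, where $N$ depends only on $n$.

**LEMMA 3.1.** *Let $Z\subset D\subset A$ be nonempty compact sets, let $0<\tau\le1/2$, and put*

$$
\rho(b):=\tau d(b,Z),\qquad D_b:=D\cap B[b,\rho(b)].
$$

*Suppose that $Z$ is $\ell$-good. Suppose also that for all $b\in D\setminus Z$ and $x\in G(b)$, some rule on $D_b$ always produces $\ell$-chains $(w_k)$ with $\|w_k(b)-x\|\le\ell\rho(b)$ for all $k$. Then for all $a_0\in Z$ and $x_0\in G(a_0)$, some rule on $D$ always produces $c(\ell+1/\tau)$-chains through $(a_0,x_0)$.*

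*Proof.* Put $L:=\ell+1/\tau$. Fix one rule as in the hypothesis for each pair $(b,x)$, and fix a rule on $Z$ that produces $\ell$-chains $(u_k)$ through $(a_0,x_0)$. Let $v_k$ be the restriction of $Eu_k$ to $D$. By Lemma 2.2, (3.1) and the convexity of $G(a)$, the mapping $v_k$ is $c\ell$-Lipschitz and

$$
\|v_k(a)-v_{k-1}(a)\|\le\ell2^{-k},\qquad d(v_k(a),G(a))\le\ell2^{-k}+3\rho(a)/\tau . \tag{3.2}
$$

Apply Lemma 2.1 to $\rho$ on $D$, and choose $b_\alpha\in U_\alpha$. Then $U_\alpha\subset D_{b_\alpha}$. Since $\rho\le1/2$, we have $k_\alpha\ge1$. By (3.2) and $\rho(b_\alpha)<2r_\alpha$, we can choose $x_\alpha\in G(b_\alpha)$ with

$$
\|x_\alpha-v_{k_\alpha}(b_\alpha)\|\le6Lr_\alpha .
$$

We make this choice as a function of the initial segment of length $k_\alpha$ of the history.

For $k\ge k_\alpha$, let $w_{\alpha,k}$ be the mapping of index $k$ produced by the rule for $(b_\alpha,x_\alpha)$, and put $h_{\alpha,k}:=w_{\alpha,k}-v_k$ on $U_\alpha$. This mapping is $c\ell$-Lipschitz. By (3.2), $\|v_k-v_{k_\alpha}\|\le\ell r_\alpha$, so

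$$
\|h_{\alpha,k}(b_\alpha)\|\le\ell\rho(b_\alpha)+6Lr_\alpha+\ell r_\alpha\le9Lr_\alpha .
$$

Hence $\|h_{\alpha,k}\|\le cLr_\alpha$ on $U_\alpha$. Define

$$
s_k:=v_k+\sum_{k_\alpha\le k}\varphi_\alpha h_{\alpha,k}
=\Big(1-\sum_{k_\alpha\le k}\varphi_\alpha\Big)v_k+\sum_{k_\alpha\le k}\varphi_\alpha w_{\alpha,k}. \tag{3.3}
$$

This formula uses only terms of the history with index at most $k$, so it defines a rule. We have $s_k=u_k$ on $Z$, and $s_k$ is $cL$-Lipschitz by Lemma 2.1(iii).

The last expression in (3.3) is a convex combination. The coefficient of $v_k(a)$ in it is nonzero only if $\rho(a)<2^{-k}$, and in that case $d(v_k(a),G(a))\le3L2^{-k}$ by (3.2). Since $G(a)$ is convex, it follows that $d(s_k(a),G(a))\le3L2^{-k}$. Finally,

$$
s_k-s_{k-1}=\Big(1-\sum_{k_\alpha<k}\varphi_\alpha\Big)(v_k-v_{k-1})+\sum_{k_\alpha<k}\varphi_\alpha(w_{\alpha,k}-w_{\alpha,k-1})+\sum_{k_\alpha=k}\varphi_\alpha h_{\alpha,k},
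$$

and the right-hand side has norm at most $cL2^{-k}$. $\square$

**COROLLARY 3.2.** *There is $c_1\ge1$, depending only on $n$, such that the following hold.*

(i) *The union of two $\ell$-good subsets of $A$ is $c_1(\ell+1)$-good.*

(ii) *In the notation of Lemma 3.1, if $Z$ and all the sets $D_b$ with $b\in D\setminus Z$ are $\ell$-good, then $D$ is $c_1(\ell+1/\tau)$-good.*

*Proof.* (i) Given $a_0$, apply Lemma 3.1 with $\tau=1/2$, taking for $Z$ one of the two sets that contains $a_0$. Each $D_b$ is then contained in the other set.

(ii) Given $a_0\in D$, the set $Z\cup\{a_0\}$ is $c(\ell+1)$-good by (i). Replacing $Z$ by this set can only shrink the sets $D_b$, so Lemma 3.1 applies. $\square$

We now make further use of the convexity of $\Gamma$. For $a\in A$ and $r>0$, put

$$
K(a,r):=\operatorname{co}\Big\{\frac{b-a}{\max\{|b-a|,r\}}:b\in A\Big\}.
$$

Part (iii) of the next lemma says that $K(a,r)$ consists of directions in which one can move inside $\Gamma$ at bounded cost.

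**LEMMA 3.3.** *Let $a,a'\in A$ and $0<r'\le r$.*

(i) *$0\in K(a,r)\subset K(a,r')$.*

(ii) *$K(a,r)\subset K(a',r)+r^{-1}|a-a'|B$.*

(iii) *If $x\in G(a)$ and $v\in K(a,r)$, then $(a+rv,x')\in\Gamma$ for some $x'$ with $\|x'-x\|\le r$.*

*Proof.* The generator corresponding to $b=a$ is $0$. Each generator of $K(a,r)$ lies on the segment from $0$ to the corresponding generator of $K(a,r')$. This proves (i).

The generator corresponding to $b$ is the metric projection of $(b-a)/r$ onto $B$. This projection is nonexpansive, which gives (ii).

By convexity, it suffices to prove (iii) for the generator corresponding to some $b\in A$. By (3.1) there is $x_b\in G(b)$ with $\|x_b-x\|\le|b-a|$. The point $(1-t)(a,x)+t(b,x_b)$ with $t=r/\max\{|b-a|,r\}$ has the required properties. $\square$

Let $W$ be a subspace, $M\ge1$ and $\varepsilon>0$. A nonempty compact set $D\subset A$ is called *$(W,M,\varepsilon)$-free* if there is $r>0$ such that

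$$
r\ge nM\operatorname{diam}D\quad\text{and}\quad B\cap W\subset MK(a,r)+\varepsilon B\quad\forall a\in D. \tag{3.4}
$$

This property passes to nonempty compact subsets of $D$. The following lemma is the key step. Its point is that the coefficient of $\gamma$ is small and independent of $M$.

**LEMMA 3.4.** *There is $c_2\ge1$, depending only on $n$, such that if $0<\eta\le1/2$ and $D$ is both $(W,M,\eta)$-free and $(W,\eta)$-flat, then $D$ is $c_2(M+\eta\gamma)$-good.*

*Proof.* If $W=\{0\}$, then $D$ is a singleton. Assume $W\ne\{0\}$ and fix $a_0\in D$. We verify the hypothesis of Lemma 3.1 for $Z=\{a_0\}$, $\tau=1/2$ and $\ell=5nM+80n\eta\gamma$.

Let $b\in D\setminus\{a_0\}$, $x\in G(b)$ and $\rho:=|b-a_0|/2$. After a translation of $\mathbb R^n\times X$ we may assume that $b=0$ and $x=0$. By flatness,

$$
|y|\le\rho\quad\text{and}\quad|\pi^\perp y|\le\eta\rho\qquad\forall y\in\operatorname{co}D_b. \tag{3.5}
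$$

*Step 1: an affine approximate selection.* Put $R:=2n\rho$. Then $MR\le r$, where $r$ is as in (3.4). Let $\Delta$ be a regular simplex of full dimension in $W$ with centre $0$ and circumradius $R$. Its inradius is $R/\dim W$, so $2\rho B\cap W\subset\Delta$.

Let $w_i$ be a vertex of $\Delta$. By (3.4) and Lemma 3.3(i), there is $v_i\in K(0,MR)$ with $|MRv_i-w_i|\le\eta R$. By Lemma 3.3(iii), $(MRv_i,x_i)\in\Gamma$ for some $x_i$ with $\|x_i\|\le MR$.

Let $Y:W\to\mathbb R^n$ and $T:W\to X$ be the affine mappings with $Y(w_i)=MRv_i$ and $T(w_i)=x_i$. Then

$$
(Y(w),T(w))\in\Gamma,\quad|Y(w)-w|\le\eta R,\quad\|T(w)\|\le MR\qquad\forall w\in\Delta . \tag{3.6}
$$

In particular, $T$ is Lipschitz with constant $MR/(2\rho)=nM$.

Put $e:=(2n+1)\eta\rho$. For $a\in D_b$, (3.5) and (3.6) give $|Y(\pi a)-a|\le e$. By (3.1), there is $p(a)\in X$ with

$$
\|p(a)\|\le e\quad\text{and}\quad T(\pi a)+p(a)\in G(a).
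$$

*Step 2: the remainder.* Consider the convex set

$$
\Gamma_1:=\{(y,z):y\in\operatorname{co}D_b,\ \|z\|\le2e,\ (y,T(\pi y)+z)\in\Gamma\}.
$$

It contains $(a,p(a))$ for every $a\in D_b$. We claim that for all $(y,z)\in\Gamma_1$ and $a\in D_b$ there is $z'$ such that $(a,z')\in\Gamma_1$ and

$$
\|z'-z\|\le4|\pi^\perp(y-a)|+12(2n+1)\eta\,|\pi(y-a)|. \tag{3.7}
$$

Put $t:=|\pi(y-a)|$ and $\mu:=t/(t+\rho)$. Let $w:=\pi a+(\rho/t)\pi(a-y)$ if $t>0$, and $w:=0$ otherwise. Then $|w|\le2\rho$, so $w\in\Delta$. Also $(1-\mu)\pi y+\mu w=\pi a$.

Take the convex combination of $(y,T(\pi y)+z)$ and $(Y(w),T(w))$ with weights $1-\mu$ and $\mu$. This gives

$$
(\hat y,\ T(\pi a)+(1-\mu)z)\in\Gamma,\qquad\text{where }\hat y:=(1-\mu)y+\mu Y(w).
$$

We have

$$
\hat y-a=\pi^\perp(y-a)-\mu\pi^\perp y+\mu(Y(w)-w),
$$

so $|\hat y-a|\le|\pi^\perp(y-a)|+\mu e$ by (3.5) and (3.6). Since $\|z\|\le2e$, (3.1) now gives $z_1$ such that $T(\pi a)+z_1\in G(a)$ and

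$$
\|z_1-z\|\le\beta:=|\pi^\perp(y-a)|+3\mu e .
$$

Let $z':=(ez_1+\beta p(a))/(e+\beta)$. Then $T(\pi a)+z'\in G(a)$, and

$$
\|z'\|\le\frac{e(2e+\beta)+\beta e}{e+\beta}=2e,\qquad
\|z'-z\|\le\frac{e\beta+3e\beta}{e+\beta}\le4\beta .
$$

Since $\mu e\le(2n+1)\eta t$, this proves (3.7).

*Step 3: rescaling.* Put

$$
J:=\tfrac12(\pi+\eta^{-1}\pi^\perp),\qquad\lambda:=80n\eta .
$$

The linear mapping $J$ is invertible, and by flatness it is $1$-Lipschitz on $D_b$. The right-hand side of (3.7) is at most $(48n+32)\eta|J(y-a)|\le\lambda|J(y-a)|$. Consequently,

$$
\Sigma:=\Big(J(D_b),\ \{(Jy,z/\lambda):(y,z)\in\Gamma_1\},\ 0,\ p(0)/\lambda\Big)
$$

is a pointed system. Its construction does not involve any history. Define a rule on $D_b$ by

$$
s_k(a):=T(\pi a)+\lambda\,\sigma_k^\Sigma(Ja).
$$

Since $(\sigma_k^\Sigma)$ is a $\gamma$-chain for $\Sigma$, the mappings $s_k$ form an $(nM+\lambda\gamma)$-chain on $D_b$. Moreover,

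$$
\|s_k(0)\|=\|T(0)+p(0)\|\le MR+e\le5nM\rho .
$$

Hence the hypothesis of Lemma 3.1 holds, and the conclusion follows. $\square$

Next we remove the flatness assumption. The general plan of localizing to easier problems and patching the results is familiar from [7, 8], where difficulty is measured by the shape of the values in the target space. Here the induction takes place entirely in $\mathbb R^n$.

**PROPOSITION 3.5.** *Let $j\in\{0,\dots,n\}$ and $\theta>0$. There is $\varepsilon=\varepsilon(n,j,\theta)\in(0,1]$ such that for every $M\ge1$ there is $N=N(n,j,\theta,M)\ge1$ with the following property. In every system, and for every $\gamma\ge1$, each $(W,M,\varepsilon)$-free set with $\dim W=j$ is $(N+\theta\gamma)$-good.*

*Proof.* We use downward induction on $j$. If $j=n$, then every set is flat, and Lemma 3.4 applies with $\varepsilon=\eta=\min\{1/2,\theta/c_2\}$.

Let $j<n$ and assume the statement for $j+1$. We choose the constants in the following order. First put

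$$
\theta':=\theta/c_1,\qquad\varepsilon':=\varepsilon(n,j+1,\theta'),\qquad\delta:=\varepsilon'/4 .
$$

The unit sphere of any nonzero subspace of $\mathbb R^n$ has a $\delta$-net with at most $q:=(3/\delta)^n$ points. By repeated use of Corollary 3.2(i), there is $H=H(n,\delta)\ge1$ such that any union of at most $2^q$ sets that are $\ell$-good is $H(\ell+1)$-good. Next put

$$
\eta:=\min\Big\{\frac12,\frac{\theta'}{Hc_2}\Big\},\qquad\varepsilon:=\delta\eta .
$$

Finally, given $M$, put

$$
M':=M+\frac{M+1}{\eta},\qquad\tau:=\frac{\delta}{4nM'},\qquad N':=N(n,j+1,\theta',M').
$$

Let $D$ be $(W,M,\varepsilon)$-free with $\dim W=j$, and let $r$ be as in (3.4). Apply Lemma 2.3 with a $\delta$-net $\Xi$ of at most $q$ points to obtain $Z\subset D$. Each nonempty flat piece of $Z$ is $(W,M,\eta)$-free. By Lemma 3.4 and the choice of $\eta$,

$$
Z\ \text{ is }\ \big(H(c_2M+1)+\theta'\gamma\big)\text{-good}. \tag{3.8}
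$$

Now let $a\in D\setminus Z$, $r':=d(a,Z)/2$ and $K:=K(a,r')$. Since $r'\le\operatorname{diam}D\le r$, Lemma 3.3(i) gives

$$
B\cap W\subset MK+\varepsilon B .
$$

Take $b_\pm$ and their common type $\xi$ from Lemma 2.3(ii). The unit vectors $v_\pm:=(b_\pm-a)/|b_\pm-a|$ belong to $K$, and $t_\pm:=|\pi^\perp v_\pm|>\eta$. Therefore

$$
\pm\xi\in\frac{v_\pm-\pi v_\pm}{t_\pm}+\delta B\subset\frac1\eta K+\frac1\eta(B\cap W)+\delta B\subset\frac{M+1}{\eta}K+2\delta B .
$$

The subspace $W':=W+\mathbb R\xi$ has dimension $j+1$, and

$$
B\cap W'\subset(B\cap W)+[-\xi,\xi]\subset M'K+3\delta B .
$$

Consider $D_a=D\cap B[a,\tau d(a,Z)]=D\cap B[a,2\tau r']$. For $a'\in D_a$, Lemma 3.3(ii) gives

$$
B\cap W'\subset M'K(a',r')+(3\delta+2\tau M')B\subset M'K(a',r')+\varepsilon'B .
$$

Also $nM'\operatorname{diam}D_a\le4nM'\tau r'\le r'$. Hence $D_a$ is $(W',M',\varepsilon')$-free. By the induction hypothesis, it is $(N'+\theta'\gamma)$-good.

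Together with (3.8) and Corollary 3.2(ii), this shows that $D$ is $(N+\theta\gamma)$-good, where

$$
N:=c_1\big(H(c_2M+1)+N'+1/\tau\big).\qquad\square
$$

**PROPOSITION 3.6.** *There is $\gamma\geq 1$, depending only on $n$, such that every pointed system $(A,\Gamma,a_0,x_0)$ admits a $\gamma$-Lipschitz mapping $s:A\to X$ with $s(a_0)=x_0$ and $s(a)\in\operatorname{cl}G(a)$ for all $a\in A$.*

*Proof.* Put $N:=N(n,0,1/4,1)$ and $\gamma:=4N$. In every system, $A$ is $(\{0\},1,\varepsilon)$-free for all $\varepsilon>0$. By Proposition 3.5, $A$ is $(\gamma/2)$-good. For each pointed system $\Sigma=(A,\Gamma,a_0,x_0)$, fix a rule $\mathcal R^\Sigma$ on $A$ that produces $(\gamma/2)$-chains through $(a_0,x_0)$.

We now define a history recursively. Put $\sigma_0^\Sigma\equiv x_0$ for every $\Sigma$. By (3.1) and $\operatorname{diam}A\le1$, this is a history of length $0$.

Suppose that a history of length $m$ has been constructed. For every $\Sigma$, let $\sigma_{m+1}^\Sigma$ be the mapping that $\mathcal R^\Sigma$ assigns to it. By the recursive definition, $\sigma_1^\Sigma,\dots,\sigma_{m+1}^\Sigma$ is exactly the sequence that $\mathcal R^\Sigma$ produces from this history. It is therefore a $(\gamma/2)$-chain through $(a_0,x_0)$, with its indices shifted by one. This means that

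$$
d(\sigma_k^\Sigma(a),G(a))\le\gamma2^{-k}\quad(1\le k\le m+1),\qquad
\|\sigma_k^\Sigma(a)-\sigma_{k-1}^\Sigma(a)\|\le\gamma2^{-k}\quad(2\le k\le m+1).
$$

The second inequality also holds for $k=1$, because $\sigma_1^\Sigma$ is $(\gamma/2)$-Lipschitz, $\sigma_1^\Sigma(a_0)=x_0$ and $\operatorname{diam}A\le1$. We have thus obtained a history of length $m+1$.

The resulting infinite sequence $(\sigma_k^\Sigma)$ is uniformly Cauchy. Since $X$ is complete, it converges, and its limit has the required properties. $\square$

**THEOREM 3.7.** *For each $n$ there is $\gamma_n\in(0,+\infty)$ with the following property. Let $X$ be a Banach space, let $G:\mathbb R^n\rightrightarrows X$ have convex graph, and let $A\subset\mathbb R^n$ be a nonempty set on which $G$ has nonempty closed values. Suppose that, for some $\kappa>0$,*

$$
\kappa\,d(x,G(y))\le|y-y'|\qquad\forall y\in A,\ \forall(y',x)\in\operatorname{gph}G. \tag{3.9}
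$$

*Then for every $\ell$-Lipschitz mapping $u:A\to X$ there is a $\gamma_n(\ell+1/\kappa)$-Lipschitz selection $s$ of $G$ on $A$ such that $\|s(y)-u(y)\|\le2d(u(y),G(y))$ for all $y\in A$.*

*Proof.* After multiplying the norm of $X$ by $\kappa/2$, we may assume that $\kappa=2$. Let $\Gamma$ be the closure of $\operatorname{gph}G$. By continuity, (3.9) holds for all $(y',x)\in\Gamma$. In particular, the fibre of $\Gamma$ over each $y\in A$ is $G(y)$.

We first check (3.1) for every $a\in\operatorname{cl}A$. Let $(y,x)\in\Gamma$; we may assume $y\ne a$. Put $(a_0,x_0):=(y,x)$, and choose $a_1,a_2,\ldots\in A$ converging to $a$ with

$$
\sum_{i\ge1}|a_i-a_{i-1}|\le\tfrac32|y-a| .
$$

By (3.9) we can choose successively $x_i\in G(a_i)$ with $\|x_i-x_{i-1}\|\le\frac23|a_i-a_{i-1}|$. These points converge to some $x'$ with $(a,x')\in\Gamma$ and $\|x'-x\|\le|y-a|$, as required.

Let $U\subset A$ be nonempty and bounded. After a dilation of $\mathbb R^n\times X$, the pair $(\operatorname{cl}U,\Gamma)$ is a system. By Proposition 3.6, $G$ has a $\gamma$-Lipschitz selection on $U$ through any prescribed point of its graph over $U$.

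The function $\omega(y):=d(u(y),G(y))$ is $(1+\ell)$-Lipschitz on $A$. Put

$$
\Lambda:=2(\gamma+\ell)+3(1+\ell),
$$

and apply Lemma 2.1 to $\rho:=\omega/\Lambda$ on $A$. For each $\alpha$, choose $b_\alpha\in U_\alpha$ and a $\gamma$-Lipschitz selection $s_\alpha$ on $U_\alpha$ with

$$
\|s_\alpha(b_\alpha)-u(b_\alpha)\|\le\tfrac32\omega(b_\alpha).
$$

For $y\in U_\alpha$ we have $|y-b_\alpha|\le\rho(y)$, and hence

$$
\|s_\alpha(y)-u(y)\|\le(\gamma+\ell)\rho(y)+\tfrac32\big(\omega(y)+(1+\ell)\rho(y)\big)=2\omega(y)\le4\Lambda r_\alpha .
$$

Define $s:=u+\sum_\alpha\varphi_\alpha(s_\alpha-u)$. If $\omega(y)=0$, then $s(y)=u(y)\in G(y)$. Otherwise $s(y)$ is a convex combination of points $s_\alpha(y)\in G(y)$. Thus $s$ is a selection and $\|s-u\|\le2\omega$. By Lemma 2.1(iii), $s$ is $(\ell+c\Lambda)$-Lipschitz. Since $\gamma$ depends only on $n$, the theorem follows. $\square$

## 4. Lipschitz selections for multiobjective optimization

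*Proof of Theorem 1.2.* Since (MOP) is convex, the graph of $S$ is convex. If $x\in S(y')$, then $f(x)-y'\in-C$, so $[f(x)-y]_+^C\le|y-y'|$. Hence (1.1) implies (3.9) for $G=S$, and Theorem 3.7 gives (1.2). For the last assertion, take $u\equiv x_0$. $\square$

**COROLLARY 4.1.** *Let (MOP) be convex, let $\emptyset\neq A\subset f(\Omega)+C$, and suppose that $S(y)$ is closed for all $y\in A$.*

(i) *If (1.1) holds, then every $\ell$-Lipschitz selection of $S$ on a nonempty subset of $A$ extends to a $\gamma_n(c\ell+1/\kappa)$-Lipschitz selection on $A$.*

(ii) *If (1.1) holds with $A=V$ and $f$ is Lipschitz on $\Omega$, then there is a bi-Lipschitz embedding $s$ of $V$ into the Pareto solution set with $f(s(y))=y$ for all $y\in V$.*

(iii) *Let $A=f(\Omega)+C$ and $\lambda>0$. If a $\lambda$-Lipschitz selection of $S$ on $A$ passes through every point of $\operatorname{gph}S$, then (1.1) holds with $\kappa=1/\lambda$.*

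*Proof.* (i) Extend the given selection by continuity to the closure of its domain, and then to $\mathbb R^n$ by Lemma 2.2. Apply Theorem 1.2 to this extension. By the second inequality in (1.2), the given values are unchanged.

(ii) For $y\in V$, every $x\in S(y)$ satisfies $f(x)=y$. So a Lipschitz selection on $V$ has the Lipschitz left inverse $f$.

(iii) Let $x\in\Omega$ and $y\in A$. Choose $y'\in f(x)+C$ with $|y'-y|=[f(x)-y]_+^C$. Then $x\in S(y')$, and a $\lambda$-Lipschitz selection through $(y',x)$ gives $d(x,S(y))\le\lambda|y-y'|$. $\square$

By Theorem 1.2 and part (iii), for such problems uniform weak sharp minima on $f(\Omega)+C$ are *equivalent* to the existence of uniformly Lipschitz selections through all points of $\operatorname{gph}S$. The best values of $1/\kappa$ and $\lambda$ agree up to the factor $\gamma_n$.

Theorem 3.7 also applies to the uniform weak sharp minima that Ye and Zhu [20] use for the lower-level problem in bilevel programming.

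**COROLLARY 4.2.** *Let $\Omega$ be a closed convex subset of a Banach space and let $L>0$. Let $g:\mathbb R^p\times\Omega\to\mathbb R$ be jointly convex, continuous and $L$-Lipschitz in its first variable. Put*

$$
v(t):=\inf_{x\in\Omega}g(t,x),\qquad\Psi(t):=\{x\in\Omega:g(t,x)=v(t)\}.
$$

*Suppose that, for some $\kappa>0$ and all $t$ in a set $U\subset\mathbb R^p$, the set $\Psi(t)$ is nonempty and*

$$
\kappa\,d(x,\Psi(t))\le g(t,x)-v(t)\qquad\forall x\in\Omega .
$$

*Then $\Psi$ has a $(2\gamma_{p+1}L/\kappa)$-Lipschitz selection on $U$ through each point of its graph over $U$.*

*Proof.* Put $G(Lt,\beta):=\{x\in\Omega:g(t,x)\le\beta\}$ and $A:=\{(Lt,v(t)):t\in U\}$. The graph of $G$ is convex, and $G(Lt,v(t))=\Psi(t)$ is closed. If $t\in U$ and $x\in G(Lt',\beta)$, then

$$
\kappa\,d(x,\Psi(t))\le L|t-t'|+\beta-v(t)\le\sqrt2\,|(Lt,v(t))-(Lt',\beta)| .
$$

Apply Theorem 3.7 with a constant mapping $u$, and compose the resulting selection with the $\sqrt2L$-Lipschitz mapping $t\mapsto(Lt,v(t))$. $\square$

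Several results in [12, Section 4] assume only that $f$ is $C$-convex-like on $\Omega$, which amounts to the convexity of $f(\Omega)+C$. Theorem 1.2 fails under this weaker assumption, even when all the solution sets are affine. To show this we use the following theorem of Naor and Schechtman [15, Theorem 1.1]:

*Every embedding into $L_1$ of the probability measures on $\{0,\dots,m\}^2$, equipped with the transportation distance for the Euclidean metric, has distortion at least a positive absolute constant times $\sqrt{\log m}$.*

**PROPOSITION 4.3.** *There is an absolute constant $c_0>0$ such that for every $m\ge2$ some finite-dimensional problem (MOP) with $C=\mathbb R^3_+$ has the following properties.*

(i) *The mapping $f$ is linear, $\Omega$ is a finite union of convex polyhedra, $f(\Omega)=V$ is convex, and $S(y)$ is an affine subspace for each $y\in V$.*

(ii) *Inequality (1.1) holds on $V$ with $\kappa=1/6$.*

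(iii) *Every selection of $S$ on $V$ has Lipschitz constant at least $c_0\sqrt{\log m}$.*

*Proof.* Let $P:=\{0,\dots,m\}^2$, and let $\mathcal E$ be the set of edges of this grid, each with a fixed orientation. Let $\partial:\ell_1(\mathcal E)\to\mathbb R^P$ be the linear mapping that sends the edge from $p$ to $p'$ to $\delta_{p'}-\delta_p$. For $\nu\in\mathbb R^P$ of total mass zero, put

$$
\|\nu\|_*:=\min\{\|z\|_1:\partial z=\nu\}.
$$

This is the transportation norm for the grid metric. It is within a factor $\sqrt2$ of the transportation norm for the Euclidean metric.

Divide each grid square into two triangles by a diagonal. Let $t\mapsto\mu_t$ be the corresponding piecewise affine interpolation of $p\mapsto\delta_p$ on $[0,m]^2$. On each triangle, both partial derivatives are differences of Dirac masses at adjacent vertices. Hence $\|\mu_t-\mu_{t'}\|_*\le\|t-t'\|_1$.

Give $X:=\mathbb R^2\times\ell_1(\mathcal E)$ the $\ell_1$ norm, and put

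$$
\Omega:=\{(t,z):t\in[0,m]^2,\ \partial z=\mu_t-\delta_0\},\qquad f(t,z):=y(t):=(t_1,t_2,-t_1-t_2).
$$

The coordinates of $f$ sum to zero, so every feasible point is a Pareto solution, and (i) follows.

For $x=(t,z)\in\Omega$ and $t'\in[0,m]^2$ we have $d(x,S(y(t')))\le2\|t-t'\|_1$. The vector $y(t)-y(t')$ has at most two positive coordinates, and their sum is at least $\|t-t'\|_1/2$. Thus $[f(x)-y(t')]_+^C\ge\|t-t'\|_1/3$, which proves (ii).

Let $s(y(t))=(t,z(t))$ be an $\ell$-Lipschitz selection. For $\nu$ of total mass zero, put $R\nu:=\sum_{p\in P}\nu(p)z(p)$. Then $\partial R\nu=\nu$. Moreover, $\|z(p)-z(p')\|_1\le\sqrt2\,\ell$ for adjacent vertices $p,p'$. Therefore

$$
\|\nu\|_*\le\|R\nu\|_1\le\sqrt2\,\ell\,\|\nu\|_* .
$$

So $\mu\mapsto R(\mu-\delta_0)$ embeds the probability measures on $P$, with the Euclidean transportation distance, into $\ell_1(\mathcal E)$ with distortion at most $2\ell$. The theorem of Naor and Schechtman gives (iii). $\square$

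The dependence on $n$ is also unavoidable, as a standard trace argument shows.

**PROPOSITION 4.4.** *Any constants $\gamma_n$ for which Theorem 1.2 holds satisfy $\gamma_{2p}\ge\frac14\sqrt p$ for all $p\ge1$.*

*Proof.* Let $q_1,\dots,q_m$ be a $\frac12$-net of the unit sphere of $\mathbb R^p$, and define $Q:\ell_1^m\to\mathbb R^p$ by $Qx:=\sum x_iq_i$. The image of the unit ball under $Q$ contains the Euclidean ball of radius $1/2$.

Take $\Omega=X=\ell_1^m$, $C=\mathbb R^{2p}_+$ and $f(x)=(Qx,-Qx)$. Then $V=\{(v,-v):v\in\mathbb R^p\}$ and $[f(x)-(v,-v)]_+^C=|Qx-v|$. Hence (1.1) holds on $V$ with $\kappa=1/2$.

By Theorem 1.2, $Q$ has a $2\sqrt2\gamma_{2p}$-Lipschitz right inverse. By Rademacher's theorem, this right inverse is differentiable at some point. Its derivative $R$ there satisfies $QR=I$ and $\|R\|\le2\sqrt2\gamma_{2p}$.

Let $r_1,\dots,r_m$ be the rows of $R$, and let $\zeta$ be a standard Gaussian vector in $\mathbb R^p$. Since $|r_i|\le\sqrt2\,\mathbb E|\langle r_i,\zeta\rangle|$ and $\mathbb E|\zeta|\le\sqrt p$, we obtain

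$$
p=\operatorname{tr}(QR)=\sum_i\langle q_i,r_i\rangle\le\sum_i|r_i|\le\sqrt2\,\mathbb E\|R\zeta\|_1\le4\gamma_{2p}\sqrt p .\qquad\square
$$

## 5. Conclusions

For a convex multiobjective problem with closed solution sets in a Banach space, uniform weak sharp minima yield a single-valued Lipschitz solution mapping. Its constant is controlled by the sharpness constant and the number of objectives alone. In particular, for a family of convex problems with a fixed number of objectives and a common $\kappa$, the bound does not deteriorate as the numbers of variables and constraints grow.

Two questions are left open. First, the constant $\gamma_n$ given by the proof is very large, because each step of Proposition 3.5 exponentiates the preceding constants, whereas Proposition 4.4 gives a lower bound only of order $\sqrt n$. We do not know whether a polynomial upper bound holds. Second, our argument is an existence proof. It would be useful to have an efficient method for evaluating a selection with a comparable bound, starting with the convex piecewise linear problems of [12] under the $\ell_1$ and $\ell_\infty$ norms.
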